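# Optimizing Any Regular Loss in Multi-Label Classification: Structured Loss Minimization within 1+ε of the Best in Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a multi-label loss can be minimized efficiently when no model of the data is assumed to be correct. We introduce a convex surrogate defined on the marginals of $K$ labels, together with a decoder that does not evaluate the loss. Our main theorem states that decoding loses only a factor $1+\varepsilon$, with $K$ independent of the number of labels. It holds for every loss that depends monotonically, and continuously in a relative sense, on the numbers of false positives and false negatives. Examples are the $F_\beta$, Jaccard, Tversky, cosine, kappa and subset 0/1 losses. We obtain a polynomial-time learner whose risk is within a factor $1+\varepsilon$, plus a vanishing term, of the best assignment of base classifiers to labels. The guarantee extends to adversarial sequences in which the loss is revealed only after the prediction. In contrast, no constant factor is efficiently attainable with linear structured models unless NP = RP. We also show that $K$ must grow as $\varepsilon$ decreases, and that the continuity condition cannot be dropped.

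## 1. Introduction

In multi-label classification (MLC), a prediction is a subset of $m$ labels, and its quality can be measured in many ways. The Hamming loss splits into $m$ binary problems. Most other measures couple the labels, so that choosing the best classifier for each label separately does not give the best multi-label classifier.

Dembczyński et al. (2013) compared two approaches to this difficulty for the $F_\beta$-measure. A *plug-in rule* estimates the parameters on which the Bayes classifier depends. *Structured loss minimization*, as in structured support vector machines (SSVMs), optimizes a convex surrogate during training (Petterson & Caetano, 2010; 2011). They proved their plug-in rule consistent and the SSVMs inconsistent. Thus the generic framework lacked a consistency guarantee, while the method that had one was built for a particular loss.

Consistent surrogates have since been developed more widely (Nowak et al., 2019; Nowak-Vila et al., 2020; Zhang et al., 2020). Exact consistency requires $\Theta(m^2)$ scores for the $F_1$-measure and exponentially many for the Jaccard index, for which polynomially many suffice up to an additive error (Zhang, 2026a; 2026b).

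These results concern minimization over all functions. Less is known about competing with a restricted class that may be misspecified. The $\mathcal H$-consistency bounds of Mao et al. (2024) contain minimizability gaps, which need not vanish in that case. Raman et al. (2024) characterize learnability without a restriction on running time. For increasing submodular losses, thresholding the Lovász extension, which underlies the method of Yu & Blaschko (2015), loses at most a factor of two. We know of no published polynomial-time learner with a factor arbitrarily close to one for the $F_\beta$ or Jaccard loss.

We give one method that achieves this for a whole family of losses. It rests on the following fact:

> From the $K$-wise marginals of a random label vector $\boldsymbol H$, one can draw a vector whose expected loss is at most $1+\varepsilon$ times that of $\boldsymbol H$, simultaneously for every true label vector and all regular losses with a given modulus. The order $K$ does not depend on $m$.

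These marginals do not determine the expected loss of $\boldsymbol H$, even approximately (Section 7). They only allow us to do at least as well. We prove the fact for marginals that are merely locally consistent, which makes training tractable.

Our decoder resembles a short probabilistic classifier chain (Dembczyński et al., 2010). Conditioning on a few variables and then rounding independently is known as pinning or correlation rounding (Montanari, 2008; Barak et al., 2011; Raghavendra & Tan, 2012). Its standard analysis gives an error proportional to $m$, whereas we need an error proportional to the unknown number of mistakes. Treating nearly certain coordinates separately goes back to work on consensus strings (Li et al., 2002). Christiano (2014) used locally consistent marginals for online learning with local payoffs.

## 2. Multi-Label Classification

Let $\mathcal X$ be an instance space, $\mathcal Y=\{0,1\}^m$, and $P$ an arbitrary distribution on $\mathcal X\times\mathcal Y$. For a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$, the risk of a possibly randomized classifier is
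$$L(\boldsymbol h)=\mathbb E\,\ell(\boldsymbol Y,\boldsymbol h(\boldsymbol X)).$$

We are given a list $\mathcal H$ of $N\ge2$ binary *base classifiers*, such as decision stumps, shallow trees or previously trained models. The benchmark $\mathcal H^m$ consists of all $N^m$ ways to assign a base classifier to each label.

**Definition 1.** *An* approximation scheme *for $\ell$ is a learner that, given $\mathcal H$, $\varepsilon,\xi\in(0,1]$ and independent examples from any $P$, returns a classifier $\hat{\boldsymbol h}$ with*
$$\mathbb E\,L(\hat{\boldsymbol h})\le(1+\varepsilon)\min_{\boldsymbol h\in\mathcal H^m}L(\boldsymbol h)+\xi .$$
*For each fixed $\varepsilon$, training and prediction take time polynomial in $m$, $N$ and $1/\xi$.*

The output need not belong to $\mathcal H^m$. Evaluations of base classifiers and of the loss have unit cost. We write $|\cdot|$ for the $\ell_1$-norm or the size of a set, and $\|\cdot\|$ for the Euclidean norm.

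## 3. Regular Loss Functions

Fix a true label vector $\boldsymbol y$. A prediction $\boldsymbol h$ has the error vector $\boldsymbol e=\boldsymbol h\oplus\boldsymbol y$. Its false negatives and false positives are counted by the linear map
$$\boldsymbol c(\boldsymbol e)=\Big(\sum_{i:y_i=1}e_i,\ \sum_{i:y_i=0}e_i\Big).$$
The values of $\boldsymbol c$ on $\{0,1\}^m$ are called *count vectors*. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\lim_{\delta\to0}\omega(\delta)=0$.

**Definition 2.** *A loss is $\omega$-*regular *if for every $\boldsymbol y$ it has the form $\ell(\boldsymbol y,\boldsymbol h)=\varphi(\boldsymbol c(\boldsymbol h\oplus\boldsymbol y))$, where $\varphi(\boldsymbol 0)=0$ and, for all count vectors $\boldsymbol u,\boldsymbol v$ and all $\delta\ge0$,*
$$|(\boldsymbol v-\boldsymbol u)_+|\le\delta|\boldsymbol u|\quad\Longrightarrow\quad\varphi(\boldsymbol v)\le(1+\omega(\delta))\,\varphi(\boldsymbol u).\tag{1}$$
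*A loss defined for all $m$ is* regular *if one modulus works for all $m$.*

Thus correcting a mistake never hurts, and a small relative increase in the mistakes causes a small relative increase in the loss. The function $\varphi$ may depend on $\boldsymbol y$ arbitrarily. No convexity, submodularity or bound on the rank is required. We will often use the consequence
$$|\boldsymbol v|\le a|\boldsymbol u|\quad\Longrightarrow\quad\varphi(\boldsymbol v)\le(1+\omega(a))\,\varphi(\boldsymbol u).\tag{2}$$

Let TP, FN and FP be the usual counts, and let $d=\mathrm{FN}+\mathrm{FP}$. A similarity is set to 1 if $\boldsymbol h=\boldsymbol y$, and to 0 in the other cases in which its denominator vanishes.

**Proposition 1.** *The following losses are regular, with $\omega(\delta)=O(\delta+\delta^{1/4})$:*

*(a) the Hamming loss and the subset 0/1 loss;*

*(b) the Tversky loss $X/(\mathrm{TP}+X)$, where $X=a_1\mathrm{FN}+a_2\mathrm{FP}$ for fixed $a_1,a_2>0$, which includes the $F_\beta$ and Jaccard losses;*

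*(c) $(1-\kappa)/2$, where $\kappa$ is Cohen's kappa;*

*(d) $1-\max(\rho,0)$, where $\rho$ is the cosine similarity or the Matthews correlation.*

*Proof.* Let $s=|\boldsymbol y|$ and $k=|\boldsymbol h|$. Once monotonicity is known, it suffices to bound the loss $\ell'$ after adding $j\le\delta d$ mistakes, where $d>0$. Part (a) is immediate.

(b) Monotonicity is clear. Since $\ell'\le1$, adding $j$ to its numerator and denominator cannot decrease it. Hence
$$\ell'\le\frac{X'+j}{\mathrm{TP}+X}\le\Big(1+\delta\,\frac{1+\max(a_1,a_2)}{\min(a_1,a_2)}\Big)\ell .$$

(c) By complementing both vectors, assume $s\le m/2$. The loss is $d/(2Z)\in[0,1]$, where $Z=s+gk$ and $g=1-2s/m$. A new mistake changes $Z$ by at most $g$, and $Z\ge gd$. This gives monotonicity. As in (b), $\ell'\le(d+3j)/(2Z'+2j)\le(1+3\delta)\ell$.

(d) Here $\rho$ is the cosine of the angle between vectors $Y$ and $H$. These are $\boldsymbol y$ and $\boldsymbol h$ for the cosine similarity, and their centered versions for the Matthews correlation. In the latter case we assume $s\le m/2$ by complementing. If $Y=0$, the loss is the subset 0/1 loss. Otherwise $s/2\le\|Y\|^2\le s$.

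Monotonicity is clear for the cosine. The derivative of the Matthews correlation in FP has the sign of $-(k\,\mathrm{FN}+(m-k)\mathrm{TP})$, and the case of FN is symmetric.

We claim that
$$\tfrac18\min(d/s,1)\le\ell\le4\min(d/s,1).$$
The upper bound follows from $\|Y-H\|^2\le d$, because the normalized vectors are at distance at most $2\|Y-H\|/\|Y\|$. For the lower bound, $2\ell\|Y\|^2$ is at least the squared distance from $Y$ to the ray of $H$. This equals $\sum_i(y_i-ah_i-a')^2$ for some $a\ge0$ and $a'$, with $a'=0$ for the cosine. The sum is at least $d/4$ if $a'\le1/2\le a+a'$, and at least $s/4$ otherwise.

The claim gives $\ell'\le32(1+\delta)\ell$, so it remains to treat $\delta\le1/256$.

- If $\|H\|^2\ge\sqrt\delta\max(s,d)$, the normalized $H$ moves by at most $2\sqrt j/\|H\|\le4\delta^{1/4}\sqrt{2\ell}$. The triangle inequality gives $\ell'\le(1+4\delta^{1/4})^2\ell$.
- Otherwise, $k\le4\sqrt\delta\,s$, or, for the Matthews correlation with $k>m/2$, $m-k\le4\sqrt\delta\,(m-s)$. In these cases $\rho\le\sqrt{k/s}$ or $\rho\le\sqrt{(m-k)/(m-s)}$, respectively. Hence $\ell'\le1\le\ell/(1-2\delta^{1/4})$. □

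## 4. A Loss-Independent Decoder

A system of *local marginals of order $K$* is a linear functional $\mu$ on the functions $\mathcal Y\to\mathbb R$ of degree at most $K$. It satisfies $\mu[1]=1$, and $\mu[f]\ge0$ for every nonnegative $f$ that depends on at most $K$ labels. It thus defines compatible distributions on all sets of at most $K$ labels (Sherali & Adams, 1990). A joint distribution on $\mathcal Y$ need not exist.

We use the coordinates $\mu[\chi_S]$, where $\chi_S(\boldsymbol h)=\prod_{i\in S}(2h_i-1)$ and $1\le|S|\le K$. There are $J\le(m+1)^K$ of them. The local marginals form a polytope $\mathcal M_K\subset\mathbb R^J$ with $(2m)^{O(K)}$ defining inequalities. It contains the point $\chi(\boldsymbol h)=(\chi_S(\boldsymbol h))_S$ for each $\boldsymbol h\in\mathcal Y$.

Given $\mu\in\mathcal M_K$, the decoder performs the following steps for $\tau=1,\dots,T$.

1. Compute the marginals $a_i$ of all labels, conditional on the answers obtained so far. Let $V_\tau=\{i:\eta\le a_i\le1-\eta\}$ be the set of *uncertain* labels.
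2. Form a candidate $\hat{\boldsymbol h}^\tau$. Outside $V_\tau$, round $a_i$ to the nearest integer. On $V_\tau$, draw independent Bernoulli$(a_i)$ values.
3. If $V_\tau\ne\emptyset$, draw a list $I_\tau$ of $b$ labels uniformly with replacement from $V_\tau$. Draw their values jointly from $\mu$, conditional on the earlier answers and independently of the candidates. These values are the new *answers*.

It returns one of the $T$ candidates uniformly at random. We call this procedure the *adaptive chain decoder* (ACD).

The parameters depend only on $\omega$ and $\varepsilon\in(0,1]$. Put $\gamma=\varepsilon/8$, choose $\delta\in(0,1]$ with $\omega(\delta)\le\gamma$, and set
$$\sigma=\frac{\delta^2}4,\qquad \Gamma=1+\omega(2/\sigma),\qquad \eta=\frac{\gamma\sigma}{2\Gamma},\qquad \zeta=\frac{\sigma\eta}4,\qquad M=\frac{2\Gamma}{\zeta^2},$$
$$C=\frac{3(1+\omega(4/\eta))}{\eta},\qquad T=\Big\lceil\Big(\frac{MC}{\sigma\eta\gamma}\Big)^2\Big\rceil,\qquad b=\Big\lceil\frac{2MTC}\gamma\Big\rceil,$$
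$$K=bT+2,\qquad G=\gamma/\eta+4MT.$$
None of these depends on $m$. For the losses in Proposition 1, $K$ and $G$ are polynomial in $1/\varepsilon$.

## 5. Structured Loss Minimization

We use the surrogate
$$\tilde\ell(\boldsymbol y,\mu)=\max\big\{\mu[q]:\ \deg q\le K,\ \ -G\le q\le\ell(\boldsymbol y,\cdot)\text{ on }\mathcal Y\big\}.\tag{3}$$
Like the structured hinge loss, it is a maximum of affine functions and hence convex. In addition, it never overcharges an actual prediction:
$$\tilde\ell(\boldsymbol y,\chi(\boldsymbol h))\le\ell(\boldsymbol y,\boldsymbol h).$$
We do not need to compute the maximum in (3). It is enough to generate one sufficiently good constraint $q$.

### 5.1. Constraint generation

Fix $\boldsymbol y$ and $\mu$. A *transcript* consists of the lists and answers of all $T$ rounds. It determines the sets $V_\tau$ and the conditional error probabilities $p_i^\tau=|a_i-y_i|$.

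Let $W_\tau=\{i:p_i^\tau>1-\eta\}$. The candidate $\hat{\boldsymbol h}^\tau$ is wrong on $W_\tau$, wrong with probability $p^\tau_i\ge\eta$ at $i\in V_\tau$, and right elsewhere. For a set $V$ of labels, we abbreviate $\varphi(\boldsymbol c(\boldsymbol 1_V))$ by $\varphi(V)$.

For $\boldsymbol e\in[0,1]^m$, let $f_\tau(\boldsymbol e)$ be the average of $1-e_i$ over $W_\tau$. With $\boldsymbol c_i=\boldsymbol c(\boldsymbol 1_{\{i\}})\in\{(1,0),(0,1)\}$, put
$$A_\tau(\boldsymbol e)=\frac1{|V_\tau|}\sum_{i\in V_\tau}(e_i-p_i^\tau)\boldsymbol c_i,\qquad B_\tau(\boldsymbol e)=\frac1b\sum_{i\in I_\tau}(e_i-p_i^\tau)\boldsymbol c_i .$$
Empty averages are zero. Define the nonnegative convex quadratic penalty
$$R(\boldsymbol e)=\sum_{\tau=1}^T\Big(\frac{\gamma}{\eta T}\,\varphi(W_\tau)f_\tau(\boldsymbol e)+M\varphi(V_\tau)\,\|A_\tau(\boldsymbol e)-B_\tau(\boldsymbol e)\|^2\Big).$$

The cheapest explanation of the transcript has cost
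$$\Phi=\min\{\varphi(\boldsymbol u)+R(\boldsymbol e)\}.\tag{4}$$
The minimum is over count vectors $\boldsymbol u$ and vectors $\boldsymbol e\in[0,1]^m$ such that $\boldsymbol c(\boldsymbol e)\le\boldsymbol u$ and $e_i$ equals the observed error on every queried label.

For $\boldsymbol h\in\mathcal Y$, run the same procedure, still computing conditional marginals from $\mu$, but read the answers from $\boldsymbol h$. After a history of $\mu$-mass zero, set all $a_i=0$. Writing $\mathbb E_{\boldsymbol h}$ for the expectation over this run, we define
$$q(\boldsymbol h)=\mathbb E_{\boldsymbol h}\big[\Phi-R(\boldsymbol h\oplus\boldsymbol y)\big].\tag{5}$$
There are at most $(2m)^{bT}$ transcripts, and (4) amounts to $O(m^2)$ convex quadratic programs. The coefficients of $q$ can therefore be computed in time $(2m)^{O(K)}$.

### 5.2. Training

For each set $S$ with $1\le|S|\le K$, the learner keeps weights, initially uniform, on the at most $N^K$ assignments in $\mathcal H^S$. It processes the $t$-th of $n$ examples as follows.

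1. Let $z_{t,S}$ be the weighted mean of $\chi_S(\boldsymbol h(\boldsymbol x_t))$ over $\boldsymbol h\in\mathcal H^S$. Let $\mu_t$ be the Euclidean projection of $\boldsymbol z_t$ onto $\mathcal M_K$. Predict $\mathrm{ACD}(\mu_t)$.
2. On receiving $\boldsymbol y_t$, compute $q_t$ from (5). Let $\boldsymbol g_t\in\mathbb R^J$ hold its coefficients at the $\chi_S$. Put
$$\tilde{\boldsymbol g}_t=\boldsymbol g_t+G\,\frac{\boldsymbol z_t-\mu_t}{\|\boldsymbol z_t-\mu_t\|},$$
omitting the second term if $\boldsymbol z_t=\mu_t$.
3. Multiply the weight of $\boldsymbol h\in\mathcal H^S$ by $\exp(-\lambda\,\tilde g_{t,S}\,\chi_S(\boldsymbol h(\boldsymbol x_t)))$, where $\lambda=\sqrt{JK\ln N/(2nG^2)}$.

The correction in step 2 follows Cutkosky & Orabona (2018). Each example takes time $(mN)^{O(K)}$. Rounding $\boldsymbol z_t$ and the loss values to rationals of polynomial length has a negligible additive effect on the bounds below, and we suppress it.

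## 6. Statistical Consistency

Our main result is a pointwise bound on the loss of the decoder.

**Theorem 1.** *Let $\ell$ be $\omega$-regular. For all $m$, $\boldsymbol y\in\mathcal Y$ and $\mu\in\mathcal M_K$, the function $q$ in (5) is feasible in (3), and*
$$\mathbb E\,\ell(\boldsymbol y,\mathrm{ACD}(\mu))\le(1+\varepsilon)\,\mu[q]\le(1+\varepsilon)\,\tilde\ell(\boldsymbol y,\mu).$$

If $\mu$ consists of the marginals of a random vector $\boldsymbol H$, then $\mu[q]=\mathbb E\,q(\boldsymbol H)\le\mathbb E\,\ell(\boldsymbol y,\boldsymbol H)$. This gives the fact stated in the introduction.

*Proof.* The vector $\boldsymbol h\oplus\boldsymbol y$ and its counts are feasible in (4) for every transcript read from $\boldsymbol h$. Hence $q(\boldsymbol h)\le\ell(\boldsymbol y,\boldsymbol h)$. Since $\Phi\ge0$ and $R\le G$, we also have $q\ge-G$.

Under $\mathbb E_{\boldsymbol h}$, the probability of a transcript is a constant times the indicator that $\boldsymbol h$ agrees with at most $bT$ answers. As $R$ is quadratic, $\deg q\le K$. Applying $\mu$ to this probability gives the probability of the transcript under ACD.

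From now on, probabilities refer to ACD run on $\mu$. Let $\hat{\boldsymbol e}^\tau=\hat{\boldsymbol h}^\tau\oplus\boldsymbol y$, and let
$$\Lambda=\frac1T\sum_\tau\mathbb E\,\varphi(\boldsymbol c(\hat{\boldsymbol e}^\tau))$$
be the expected loss of the decoder. For every transcript, fix a minimizer $(\boldsymbol u^*,\boldsymbol e^*)$ of (4). We show that $\mu[q]$ is not much smaller than $\mathbb E\Phi$, and that $\mathbb E\Phi$ is not much smaller than $\Lambda$.

**Step 1: The penalty is small under $\mu$.** The $\tau$-th summand of $R$ depends on the transcript only through the earlier rounds and the list $I_\tau$. For every $\boldsymbol h$, the probabilities of all continuations sum to one. In computing $\mu[q]$, we may therefore evaluate this summand under $\mu$ conditioned on the earlier answers, and average over the earlier rounds and $I_\tau$. Histories of mass zero contribute nothing, because $K=bT+2$.

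Under the conditioned functional, $f_\tau$ has value at most $\eta$. For fixed $\boldsymbol e$, the mean of $\|A_\tau-B_\tau\|^2$ over $I_\tau$ is
$$\frac1{2b|V_\tau|^2}\sum_{i,j\in V_\tau}\big\|(e_i-p_i^\tau)\boldsymbol c_i-(e_j-p_j^\tau)\boldsymbol c_j\big\|^2 .$$
Each summand depends on two labels and is at most 4. So the conditioned functional gives this mean a value of at most $2/b$.

By monotonicity, $\varphi(W_\tau)\le\varphi(\boldsymbol c(\hat{\boldsymbol e}^\tau))$. Given the earlier rounds, the candidate is wrong on at least $\eta|V_\tau|/2$ labels with probability at least $\eta/2$. Thus (2) gives $\mathbb E\varphi(V_\tau)\le C\,\mathbb E\varphi(\boldsymbol c(\hat{\boldsymbol e}^\tau))$. Altogether,
$$\mu[q]\ge\mathbb E\Phi-\gamma\Lambda-\frac{2MTC}b\Lambda\ge\mathbb E\Phi-2\gamma\Lambda.\tag{6}$$

In the remaining steps, $f_\tau$, $A_\tau$ and $B_\tau$ are evaluated at $\boldsymbol e^*$. Since $\boldsymbol e^*$ agrees with the answers, $B_\tau$ is known after round $\tau$. It has mean zero given the earlier rounds, and $|B_\tau|\le1$.

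**Step 2: A maximal inequality.** Let $Z=\max_\tau\varphi(V_\tau)$. Fix $\theta\ge0$, and consider the first round with $\varphi(V_\tau)>\theta$, if there is one. The sum of the two coordinates of $B_\tau$ has conditional mean zero and is at most 1. It therefore exceeds $-\eta/2$ with conditional probability at least $\eta/3$. When it does, there are two cases.

- If $|A_\tau-B_\tau|>\eta/4$, then $\Phi\ge M\varphi(V_\tau)\eta^2/32\ge\varphi(V_\tau)$.
- Otherwise, the average of $\boldsymbol e^*$ on $V_\tau$ is at least $\eta/4$. By (2), $\varphi(V_\tau)\le(1+\omega(4/\eta))\varphi(\boldsymbol u^*)$.

In both cases $(1+\omega(4/\eta))\Phi>\theta$. This event thus has probability at least $(\eta/3)\Pr(Z>\theta)$. Integration over $\theta$ yields
$$\mathbb EZ\le C\,\mathbb E\Phi.\tag{7}$$

**Step 3: Each level of the loss has one scale.** Fix $0\le\theta<\max\varphi$, and let
$$r=\max\{|\boldsymbol u|:\varphi(\boldsymbol u)\le\theta\}<m .$$
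We first show that
$$\varphi(\boldsymbol u)\le\theta,\quad|(\boldsymbol v-\boldsymbol u)_+|\le2\sigma r\quad\Longrightarrow\quad\varphi(\boldsymbol v)\le(1+\gamma)\theta.\tag{8}$$
If $|\boldsymbol u|\ge\delta r/2$, this follows from (1). Otherwise $|\boldsymbol v|\le\delta r$, and we apply (1) with a vector attaining $r$ in place of $\boldsymbol u$.

Call a set $V$ *large* if $|V|>\sigma r$. A large set is nonempty, and every count vector of norm $r+1$ has loss above $\theta$. By (2), every large set therefore satisfies
$$|V|\ge\sigma(r+1)/2\qquad\text{and}\qquad\theta<\Gamma\varphi(V).\tag{9}$$

Let $\mathcal E$ be the event $\varphi(\boldsymbol u^*)\le\theta$. On $\mathcal E$ we have $\|\boldsymbol e^*\|^2\le|\boldsymbol e^*|\le r$. Let $\alpha_\tau$ indicate that $V_\tau$ is large, and put $D_\tau=A_\tau(\hat{\boldsymbol e}^\tau)$. The candidate has errors only on $W_\tau\cup V_\tau$, so
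$$|(\boldsymbol c(\hat{\boldsymbol e}^\tau)-\boldsymbol u^*)_+|\le|W_\tau|f_\tau+|V_\tau|\,|D_\tau-A_\tau| .$$

We examine the two terms on $\mathcal E$. If the first exceeds $\sigma r$, then $W_\tau$ is large. Moreover $f_\tau>\sigma/2$, because $|W_\tau|(1-f_\tau)\le r$.

The second term is at most $|V_\tau|$, hence at most $\sigma r$ if $V_\tau$ is not large. It is also at most $\sigma r$ if $|A_\tau|,|D_\tau|\le\zeta$. Indeed, in that case $r\ge(\eta-\zeta)|V_\tau|\ge\eta|V_\tau|/2$, so that $2\zeta|V_\tau|\le\sigma r$.

By (8), the following therefore holds on $\mathcal E$:
$$[\![\varphi(\boldsymbol c(\hat{\boldsymbol e}^\tau))>(1+\gamma)\theta]\!]\le\frac2\sigma f_\tau[\![W_\tau\text{ large}]\!]+\frac{2\alpha_\tau}{\zeta^2}\big(\|A_\tau\|^2+\|D_\tau\|^2\big).\tag{10}$$

**Step 4: Few rounds deviate at this scale.** Let $\pi$ be the probability that some $V_\tau$ is large. Suppose that $X_\tau$ are martingale differences with $\alpha_\tau\|X_\tau\|\le a$. Since $\alpha_\tau$ is determined by the earlier rounds, $\sum_\tau\alpha_\tau X_\tau$ has second moment at most $a^2T\pi$. It vanishes outside an event of probability $\pi$. By the Cauchy–Schwarz inequality,
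$$\mathbb E\Big\|\sum_\tau\alpha_\tau X_\tau\Big\|\le a\pi\sqrt T.\tag{11}$$

We first bound $D_\tau$. Let $i_\tau$ be the first label of $I_\tau$. A queried label is never uncertain again, so these labels are distinct. On $\mathcal E$, it follows that
$$\eta\sum_\tau\alpha_\tau\le\sum_\tau\alpha_\tau p^\tau_{i_\tau}\le r\max_\tau\alpha_\tau+\Big|\sum_\tau\alpha_\tau(e^*_{i_\tau}-p^\tau_{i_\tau})\Big| .$$
The values $e^*_{i_\tau}$ are observed errors, so (11) applies and gives $\sum_\tau\mathbb E[1_{\mathcal E}\alpha_\tau]\le\pi(r+1)\sqrt T/\eta$.

Given the transcript, the candidate is rounded independently. For large $V_\tau$, the conditional mean of $\|D_\tau\|^2$ is thus at most $1/(4|V_\tau|)\le1/(2\sigma(r+1))$. Hence
$$\sum_\tau\mathbb E\big[1_{\mathcal E}\alpha_\tau\|D_\tau\|^2\big]\le\frac{\pi\sqrt T}{2\sigma\eta}.\tag{12}$$

We next bound $A_\tau$. For $j\in\{1,2\}$, write its $j$-th coordinate as $\langle\boldsymbol w_\tau,\boldsymbol e^*-\boldsymbol p^\tau\rangle$. Here $\boldsymbol w_\tau$ equals $1/|V_\tau|$ on the labels of $V_\tau$ counted in that coordinate, and zero elsewhere. Then
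$$\sum_\tau\alpha_\tau A_{\tau j}B_{\tau j}=\Big\langle\sum_\tau\alpha_\tau B_{\tau j}\boldsymbol w_\tau,\ \boldsymbol e^*\Big\rangle-\sum_\tau\alpha_\tau B_{\tau j}\langle\boldsymbol w_\tau,\boldsymbol p^\tau\rangle .$$
Both sums on the right are martingales. Although $\boldsymbol e^*$ depends on the whole transcript, we only need its norm, which is at most $\sqrt r$ on $\mathcal E$.

For large $V_\tau$, we have $\|\boldsymbol w_\tau\|^2\le2/(\sigma(r+1))$ and $|\langle\boldsymbol w_\tau,\boldsymbol p^\tau\rangle|\le1$. By (11), the expectation of the left side times $1_{\mathcal E}$ is at most $(\sqrt{2/\sigma}+1)\pi\sqrt T\le\pi\sqrt T/\sigma$. Since $\|A\|^2\le2\langle A,B\rangle+\|A-B\|^2$, we obtain
$$\sum_\tau\mathbb E\big[1_{\mathcal E}\alpha_\tau\|A_\tau\|^2\big]\le\frac{4\pi\sqrt T}\sigma+\sum_\tau\mathbb E\big[\alpha_\tau\|A_\tau-B_\tau\|^2\big].\tag{13}$$

**Step 5: Integration over the levels.** Combine (9), (10), (12) and (13), and use $\eta\le1/8$. This gives
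$$\begin{aligned}
&\frac1T\sum_\tau\Pr\Big(\varphi(\boldsymbol u^*)\le\theta<\frac{\varphi(\boldsymbol c(\hat{\boldsymbol e}^\tau))}{1+\gamma}\Big)\le\frac{2\Pr(\theta<\Gamma Z)}{\zeta^2\sigma\eta\sqrt T}\\
&\qquad+\frac1T\sum_\tau\mathbb E\Big[\frac2\sigma f_\tau[\![\theta<\Gamma\varphi(W_\tau)]\!]+\frac2{\zeta^2}\|A_\tau-B_\tau\|^2[\![\theta<\Gamma\varphi(V_\tau)]\!]\Big].
\end{aligned}$$
For $\theta\ge\max\varphi$, the left side is zero. We integrate over $\theta\ge0$, recalling that $2\Gamma/\sigma=\gamma/\eta$ and $2\Gamma/\zeta^2=M$:
$$\frac\Lambda{1+\gamma}-\mathbb E\varphi(\boldsymbol u^*)\le\frac{M\,\mathbb EZ}{\sigma\eta\sqrt T}+\mathbb ER(\boldsymbol e^*).$$
By (7) and the choice of $T$, the first term on the right is at most $\gamma\,\mathbb E\Phi$. Therefore $\Lambda\le(1+\gamma)^2\,\mathbb E\Phi$. Together with (6),
$$\mu[q]\ge\big((1+\gamma)^{-2}-2\gamma\big)\Lambda\ge(1-\varepsilon/2)\Lambda\ge\frac{\Lambda}{1+\varepsilon}.\qquad\square$$

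The theorem yields a risk bound for every hypothesis class, with no minimizability gap. For $f:\mathcal X\to\mathcal M_K$, let $\tilde L(f)=\mathbb E\,\tilde\ell(\boldsymbol Y,f(\boldsymbol X))$.

**Corollary 1.** *Let $\mathcal G$ be any class of multi-label classifiers, and let $\mathcal F$ be any class of maps $\mathcal X\to\mathcal M_K$ that contains $\chi\circ\boldsymbol h$ for all $\boldsymbol h\in\mathcal G$. For every $P$ and $f\in\mathcal F$,*
$$L(\mathrm{ACD}\circ f)\le(1+\varepsilon)\Big(\inf_{\mathcal G}L+\tilde L(f)-\inf_{\mathcal F}\tilde L\Big).$$

*Proof.* Theorem 1 bounds the left side by $(1+\varepsilon)\tilde L(f)$, and (3) gives $\inf_{\mathcal F}\tilde L\le\inf_{\mathcal G}L$. □

Taking all measurable functions shows that every regular loss has a convex surrogate with polynomially many scores that attains the Bayes risk up to a factor $1+\varepsilon$. We now turn to the training procedure.

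**Theorem 2.** *For every sequence of examples $(\boldsymbol x_t,\boldsymbol y_t)$ and $\omega$-regular losses $\ell_t$, where $\boldsymbol y_t$ and $\ell_t$ are revealed after the prediction, the learner of Section 5.2 satisfies*
$$\sum_{t=1}^n\mathbb E\,\ell_t(\boldsymbol y_t,\mathrm{ACD}(\mu_t))\le(1+\varepsilon)\min_{\boldsymbol h\in\mathcal H^m}\sum_{t=1}^n\ell_t(\boldsymbol y_t,\boldsymbol h(\boldsymbol x_t))+4G\sqrt{2nJK\ln N}.$$
*Consequently, every regular loss has an approximation scheme. It uses $\lceil32G^2JK\ln N/\xi^2\rceil$ examples and time $(mN)^{O(K)}$ per example.*

*Proof.* Fix $\boldsymbol h\in\mathcal H^m$, and put $\boldsymbol v_t=\chi(\boldsymbol h(\boldsymbol x_t))\in\mathcal M_K$. Parseval's identity gives $\|\boldsymbol g_t\|\le G$, and so $\|\tilde{\boldsymbol g}_t\|\le2G$. The projection satisfies $\langle\boldsymbol z_t-\mu_t,\mu_t-\boldsymbol v_t\rangle\ge0$. Hence
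$$\begin{aligned}
\langle\tilde{\boldsymbol g}_t,\boldsymbol z_t-\boldsymbol v_t\rangle&\ge\langle\boldsymbol g_t,\boldsymbol z_t-\boldsymbol v_t\rangle+G\|\boldsymbol z_t-\mu_t\|\\
&\ge\langle\boldsymbol g_t,\mu_t-\boldsymbol v_t\rangle=\mu_t[q_t]-q_t(\boldsymbol h(\boldsymbol x_t)).
\end{aligned}$$

The standard bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Chapter 2) gives, for each $S$,
$$\sum_t\tilde g_{t,S}(z_{t,S}-v_{t,S})\le\frac{K\ln N}\lambda+\frac\lambda2\sum_t\tilde g_{t,S}^2 .$$
Summing over $S$ and using $q_t\le\ell_t(\boldsymbol y_t,\cdot)$, we get
$$\sum_t\mu_t[q_t]\le\sum_t\ell_t(\boldsymbol y_t,\boldsymbol h(\boldsymbol x_t))+2G\sqrt{2nJK\ln N}.$$
The first claim now follows from Theorem 1.

For the second, return the classifier held at the start of a uniformly random round. That classifier is independent of the example of its round. Taking expectations and dividing by $n$ gives the bound of Definition 1. □

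When there are no features and $\mathcal H$ consists of the two constants, the problem is to compute a Bayes prediction from samples. This is the inference step of a sampling-based plug-in rule. Theorem 2 thus also extends the approximation scheme for the Jaccard median (Chierichetti et al., 2010) to all regular losses, up to the additive term $\xi$.

## 7. Computational Limits

Call a classifier a *linear structured model* if it is efficiently computable and has the form $\arg\max_{\boldsymbol y}f(\boldsymbol y,\boldsymbol x)$, where each $f(\boldsymbol y,\cdot)$ is affine and ties are broken in a fixed order. This covers the linear SSVMs of Petterson & Caetano (2010; 2011) and allows label interactions of any order. The next reduction is in the spirit of Höffgen et al. (1995), but its base class is a short explicit list.

**Theorem 3.** *Let $\ell$ be the $F_\beta$, Jaccard or subset 0/1 loss. Unless NP = RP, no polynomial-time learner that outputs a linear structured model satisfies Definition 1 with any constant in place of $1+\varepsilon$. This holds even if $\mathcal H$ consists of linear threshold functions.*

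*Proof.* For $k\ge3$, vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any factor below $k-1$ (Dinur et al., 2005). Given such a hypergraph, introduce one label per edge. Each vertex gives an example consisting of its unit vector and the empty label set. Each edge $E$ gives an example consisting of the centroid of its vertices and the label set $\{E\}$. Let $P$ be uniform on these examples.

For $v\in E$, take the linear score with weight $k$ at $v$, weight $-1$ on $E\setminus\{v\}$, and weight $-3$ elsewhere. Among the examples, it is positive exactly at $v$ and at the centroid of $E$. Let $\mathcal H$ consist of these threshold functions. A vertex cover yields a classifier in $\mathcal H^m$ whose total loss is at most the size of the cover.

Conversely, a linear structured model predicts the empty set on a convex region. Each vertex outside this region costs 1. If all vertices of an edge lie inside, then so does its centroid, which costs 1. Taking the outside vertices and one vertex of each such edge gives a cover no larger than the total loss. With $1/\xi$ equal to the number of examples, a constant-factor learner would approximate vertex cover within a factor independent of $k$. □

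The next theorem delimits the possible improvements of our results.

**Theorem 4.**

*(a) Suppose that a randomized decoder sees only the $K$-wise marginals of $\boldsymbol H$, and that its expected $F_1$-loss is at most $1+\varepsilon$ times that of $\boldsymbol H$, for all $m$, $\boldsymbol H$ and $\boldsymbol y$. Then $\varepsilon\ge1/(56K^2)$.*

*(b) If the $F_1$-loss has an approximation scheme that is also polynomial in $1/\varepsilon$, then conjunctions are agnostically learnable in polynomial time.*

*(c) Unless NP = RP, the G-mean loss $1-\sqrt{\text{recall}\cdot\text{specificity}}$ has no approximation scheme, even without features.*

The conclusion of (b) would imply polynomial-time learning of DNF formulas (Kearns et al., 1994). The loss in (c) is a monotone function of the count vector, so monotonicity alone does not suffice in Theorem 2.

*Proof.* For (a) and (b), we perturb a distribution under which all supersets of a core label tie, as in Zhang (2026a). Take labels $0,\dots,r$ with $r\ge2$, and put $\alpha=2/(r+2)$. Given a sign $z$, let the true label set be $\{0\}$ with probability $\alpha(1+z)$, and otherwise a uniform singleton from $\{1,\dots,r\}$.

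If $\boldsymbol h$ contains label 0 and $k$ other labels, direct calculation gives
$$\mathbb E[F_1\mid z]=\alpha(1+z\psi(\boldsymbol h)),\qquad\psi(\boldsymbol h)=\frac{2(r-k)}{r(2+k)}\in[0,1].$$
If $h_0=0$, put $\psi(\boldsymbol h)=0$. In that case $\mathbb E[F_1\mid z]\le\alpha(1+1/r)$. For uniform $z$, every fixed prediction has $\mathbb EF_1\le\alpha$.

(a) Let $r=12K^2$. A univariate polynomial whose values at $0,\dots,r$ lie in an interval of length $a$, and whose derivative has magnitude at least $c$ somewhere in $[0,r]$, has degree at least $\sqrt{cr/(c+a)}$ (Nisan & Szegedy, 1994). The function $\psi$ drops by at least $1/2$ between $k=0$ and $k=2$. By symmetrization, approximating it within $1/8$ on $\{h_0=1\}$ requires degree at least $\sqrt{r/11}>K$.

By linear programming duality (cf. Bogdanov et al., 2016), there are distributions $\nu_+,\nu_-$ on $\{h_0=1\}$ with equal $K$-wise marginals and $\mathbb E_{\nu_+}\psi-\mathbb E_{\nu_-}\psi>1/4$. In particular, their expected $F_1$-values against $\{0\}$ differ by a constant.

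Draw $z$ uniformly. Given $z$, draw $\boldsymbol H\sim\nu_z$ and $\boldsymbol Y$ independently. The conditional law of $\boldsymbol H$ given $\boldsymbol Y$ always has the same $K$-wise marginals. Applied to these marginals, the decoder has average loss at least $1-\alpha$, whereas $\boldsymbol H$ has average loss at most $1-9\alpha/8$. Hence $\varepsilon\ge\alpha/8\ge1/(56K^2)$.

(b) Let $(\boldsymbol x,z)$ follow any distribution on $\{0,1\}^d\times\{\pm1\}$, and fix an accuracy $a\in(0,1)$. Let $\mathcal H$ contain the literals and the constants, and put $r=d\lceil2/a\rceil$.

Given a conjunction, assign the constant 1 to label 0, the negation of each of its literals to $\lceil2/a\rceil$ labels, and the constant 0 to the rest. Then $\psi(\boldsymbol h(\boldsymbol x))$ is everywhere within $a$ of the conjunction.

Run the scheme with $\varepsilon=\xi=\alpha a$, and predict $z=1$ with probability $\psi(\hat{\boldsymbol h}(\boldsymbol x))$. The error of this rule is $\Pr(z=1)-\mathbb E[z\psi(\hat{\boldsymbol h}(\boldsymbol x))]$. In expectation, it exceeds the error of the best conjunction by at most $3a+1/r\le4a$.

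(c) For some constant $c>0$, it is NP-hard to distinguish families of triples that can all be split by a two-coloring from families in which at most a fraction $1-c$ can be split (Guruswami, 2004). Add a new element to each triple, and create one label per occurrence of an element. To draw $\boldsymbol y$, choose a uniform quadruple and replace each of its elements by an independent uniform occurrence of that element. All labels then have the same marginal probability.

If all triples can be split, some set of elements meets every quadruple exactly twice. Predicting all occurrences of these elements gives G-mean $1/2$.

Conversely, let $\boldsymbol h$ have density $\alpha$ and recall $Q$. Then $\mathbb EQ=\alpha$, and the specificity is at most $(1-\alpha)m/(m-4)$. The expected G-mean is therefore at most
$$\tfrac12-\tfrac12\,\mathbb E\big(\sqrt Q-\sqrt{1-\alpha}\big)^2+O(1/m).$$
If it is at least $1/2-a$, then $\mathbb E|Q-(1-\alpha)|=O(\sqrt{a+1/m})$. The same bound follows for $|2\alpha-1|$, and then for $\mathbb E|Q-1/2|$. As $Q$ is a multiple of $1/4$, it also holds for $\Pr(Q\ne1/2)$.

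Color each element by the value of $\boldsymbol h$ at a random occurrence. In expectation, this leaves only a fraction $O(\sqrt{a+1/m})$ of the triples unsplit. An approximation scheme with $\mathcal H$ equal to the two constants would thus decide the gap problem. □

## 8. Conclusion

We have shown that structured loss minimization can be generic, polynomial-time and nearly best-in-class at once. One decoder serves all regular losses, and the guarantee needs neither a correct probability model nor an algorithm for the Bayes prediction.

The result is theoretical. Our $K$ is a polynomial of very large degree in $1/\varepsilon$, far above the lower bound of order $\varepsilon^{-1/2}$, and the algorithm is not practical as stated. The base class must be enumerable, and the output is randomized and lies outside the benchmark class. Finding the optimal order remains open. So does the classification of the irregular losses, among which recall is trivial and the G-mean is hard.
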